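# A Short Proof of the Null Limit Theorem for the Unified RKHS Test, with a Necessary Lindeberg Condition

Claude

*Autonomous unpublished manuscript*

**Abstract:** He, Zhong, Cui and Mandrekar (2023) state two null limits for a kernel test of a regression function: a weighted chi-squared law and a normal law. This paper gives a short, self-contained proof in their setting of a centralized kernel and errors independent of the covariates. The chi-squared limit is proved as stated, by the classical truncation argument. The normal limit is false as stated, even for the linear kernel. We prove that, under their assumptions, it holds if and only if the kernel satisfies a Lindeberg condition. Both directions follow from one inequality for the characteristic function, obtained by deleting a single summand. No martingale theory, Gaussian replacement or fourth-moment calculation is needed. We also correct the corresponding limits under their local alternatives.

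*Key words and phrases:* Characteristic function; Degenerate U-statistic; Lindeberg condition; Reproducing kernel Hilbert space

## 1. Introduction

Kernel tests are used to decide whether a large group of covariates, such as the genes in a pathway, affects a response. The underlying model is

$$Y_i=\mu+h(\mathbf X_i)+\epsilon_i,\qquad i=1,\dots,n,\tag{1.1}$$

where the dimension of $\mathbf X_i$ may grow with $n$. For $H_0:h=0$, He et al. (2023) proposed a statistic $T_n$ built from the kernel of a reproducing kernel Hilbert space (RKHS). Their main result, Theorem 1, asserts a weighted chi-squared limit when a few eigenvalues of the kernel dominate, and a normal limit when none does.

Both assertions concern a degenerate U-statistic whose kernel changes with $n$. The first yields to the short spectral truncation argument of Gregory (1977) and Serfling (1980, Section 5.5.2). The difficulty lies in the second.

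Hall (1984) and de Jong (1987) obtained normal limits from martingale central limit theorems and fourth-moment calculations. Döbler and Peccati (2017) used exchangeable pairs, again with fourth moments. Huang et al. (2023) approximated the kernel by one of finite rank and replaced its features by Gaussian vectors, assuming moments of order greater than two. The closest result is Theorem 1.5 of Löwe and Terveer (2021), which needs only Lindeberg conditions and a contraction condition. The sufficiency half of our Theorem 1(ii) can be deduced from it. Its proof combines a martingale central limit theorem, a computation of conditional variances, and a two-level truncation that verifies the martingale Lindeberg condition.

This paper replaces those steps by one elementary estimate. We differentiate the characteristic function, following Stein (1972) and Tikhomirov (1980); see Götze and Tikhomirov (1999) for related work on quadratic forms. By symmetry, the derivative involves only the summand indexed by the pair $(1,2)$. Once that summand is deleted from the exponent, the exponential factorizes in the first two observations. The resulting expectation is a bilinear form, so the largest eigenvalue bounds it.

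The estimate also shows that the normal limit in He et al. (2023) lacks a hypothesis, and identifies that hypothesis exactly. Thus we do not prove their part (ii) as printed, which is false. We prove it in every case in which its conclusion is true. Our statements and numbering refer to their accepted manuscript, SS-2020-0339. We have not seen its supplement and use no result from it.

Section 2 fixes the notation. Section 3 states the results and two counterexamples, and Section 4 is a brief discussion. All proofs are in the Supplementary Materials that follow it. Sections S1–S4 form the complete proof of Theorem 1.

## 2. Kernel and eigen-decomposition

For each $n$, the covariates $\mathbf X_1,\dots,\mathbf X_n$ are independent and identically distributed (IID) with a law $P$ that may depend on $n$. The errors are IID, independent of the covariates, and have a fixed law with mean zero and variance $\sigma^2>0$.

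The kernel $K=K_n$ is symmetric, positive semi-definite and centralized, that is, $E\{K(x,\mathbf X_1)\}=0$. Assume $0<V_{2n}=E\{K^2(\mathbf X_1,\mathbf X_2)\}<\infty$, and put

$$\mathcal K=K/\sqrt{V_{2n}},\qquad \mathcal K_{ij}=\mathcal K(\mathbf X_i,\mathbf X_j),\qquad \mathcal G(x,y)=E\{\mathcal K(x,\mathbf X_1)\mathcal K(\mathbf X_1,y)\}.$$

The spectral theorem for Hilbert–Schmidt operators gives

$$\mathcal K(x,y)=\sum_{m\ge1}\lambda_{nm}\psi_{nm}(x)\psi_{nm}(y)\quad\text{in }L^2(P\times P).\tag{2.1}$$

Here the $\psi_{nm}$ are orthonormal, $\lambda_{n1}\ge\lambda_{n2}\ge\dots\ge0$, and $\sum_m\lambda_{nm}^2=1$. A finite expansion is padded with zero terms. He et al. (2023) denote these normalized eigenvalues by $\lambda_{n\mathcal K,m}$.

## 3. Test statistic and asymptotic distributions

Let $\bar Y_n$ and $\hat\sigma^2$ be the sample mean and sample variance of the responses. The statistic is

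$$T_n=\frac1{n(n-1)\hat\sigma^2}\sum_{i\ne j}K(\mathbf X_i,\mathbf X_j)(Y_i-\bar Y_n)(Y_j-\bar Y_n).$$

Write $\sigma_{T_n}^2=2V_{2n}$. In our notation, the conditions of He et al. (2023) read as follows.

- **(C1)** $E(\epsilon_1^8)<\infty$.
- **(C2)** $\sup_nE|\mathcal K_{12}|^{2+\delta}<\infty$ for some $\delta>0$, and $\lim_{M\to\infty}\limsup_n\sum_{m>M}\lambda_{nm}^2=0$.
- **(C3)** $E\{\mathcal G^4(\mathbf X_1,\mathbf X_2)\}\to0$ and $E\{\mathcal G^2(\mathbf X_1,\mathbf X_1)\}=o(n)$.

The missing hypothesis is the Lindeberg condition

- **(L)** $E\{\mathcal K_{12}^2\,I(|\mathcal K_{12}|>\eta n)\}\to0$ for every $\eta>0$.

Throughout, $\xi_1,\xi_2,\dots$ are independent standard normal variables.

**Theorem 1.** *Assume $H_0$ and (C1).*

*(i) If (C2) holds and $\lambda_{nm}\to\lambda_m$ for each $m$, then*
$$nT_n/\sqrt{V_{2n}}\xrightarrow{d}\sum_{m\ge1}\lambda_m(\xi_m^2-1).$$

*(ii) If (C3) holds, then $\sigma_{T_n}^{-1}nT_n\xrightarrow{d}N(0,1)$ if and only if (L) holds.*

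**Remark 1:** Condition (L) holds whenever $E|\mathcal K_{12}|^{2+\delta}=o(n^\delta)$ for some $\delta>0$. In particular, it follows from the first half of (C2). It also holds for the centralized linear kernel with normal covariates, the case used by He et al. (2023) to illustrate (C3). Indeed, if the covariance is $\Sigma$, then $E(\mathcal K_{12}^4)=3+6\,\mathrm{tr}(\Sigma^4)/\mathrm{tr}^2(\Sigma^2)\le9$.

The original part (ii) asserts normality from (C1) and (C3) alone. The next example refutes this.

**Example 1:** (Sparse covariates) Let $p=n^3$, and let $\mathbf X_1$ be uniform on the $2p$ signed coordinate vectors of $R^p$. Take normal errors and $K(x,y)=x^Ty$. Then $V_{2n}=1/p$ and $\mathcal G(x,y)=x^Ty$, so

$$E\{\mathcal G^4(\mathbf X_1,\mathbf X_2)\}=1/p,\qquad E\{\mathcal G^2(\mathbf X_1,\mathbf X_1)\}=1.$$

Hence (C1) and (C3) hold. However, the covariates are pairwise orthogonal with probability at least $1-n^2/(2p)$. Therefore $\Pr(T_n=0)\to1$, and the limit is not $N(0,1)$.

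Theorem 1(ii) rests on the following inequality. Let $\mathrm i=\sqrt{-1}$ and $q(x)=(e^{\mathrm ix}-1)/(\mathrm ix)$, with $q(0)=1$. The function $q$ is continuous and $|q|\le1$.

**Proposition 1.** *Let $n\ge3$ and let $Z_1,\dots,Z_n$ be IID. Let $H$ be a real symmetric kernel, write $H_{ij}=H(Z_i,Z_j)$, and assume $E\{H(z,Z_1)\}=0$ and $E(H_{12}^2)=1$. Let $\lambda$ be the norm of its integral operator on $L^2$, and let $g(z)=E\{H^2(z,Z_1)\}$. Define*

$$W=\frac1n\sum_{i<j}H_{ij},\qquad\varphi(t)=Ee^{\mathrm itW},\qquad b(t)=\frac{n-1}nE\{H_{12}^2\,q(tH_{12}/n)\}.$$

*Then, for every real $t$,*

$$\Big|\varphi'(t)+\frac t2\,b(t)\varphi(t)\Big|\le t^2\Big\{\frac\lambda2+\frac{2Eg^{3/2}(Z_1)}{\sqrt n}\Big\}.\tag{3.1}$$

We turn to the local alternatives $h=d_n$, where $E\{d_n(\mathbf X_1)\}=0$. Put

$$\Delta_n=\frac n{\sigma^2}E\{\mathcal K_{12}d_n(\mathbf X_1)d_n(\mathbf X_2)\},\qquad c_{nm}=\frac{\sqrt n\,\lambda_{nm}}\sigma E\{d_n(\mathbf X_1)\psi_{nm}(\mathbf X_1)\}.$$

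The signal-to-noise ratio of He et al. (2023) is $\Psi(d_n)=\Delta_n/\sqrt2$, and their condition on the alternatives is

- **(C4)** $\Delta_n=O(1)$ and $n^2E\{d_n^8(\mathbf X_1)\}\to0$.

**Theorem 2.** *Assume $h=d_n$, (C1) and (C4).*

*(i) If (C2) holds, and $\lambda_{nm}\to\lambda_m$ and $c_{nm}\to c_m$ for each $m$, then*
$$nT_n/\sqrt{V_{2n}}-\Delta_n\xrightarrow{d}\sum_{m\ge1}\{\lambda_m(\xi_m^2-1)+2c_m\xi_m\}.$$

*(ii) If (C3) holds, then $\sigma_{T_n}^{-1}nT_n-\Psi(d_n)\xrightarrow{d}N(0,1)$ if and only if (L) holds.*

**Remark 2:** The $c_{nm}$ are bounded under (C4), so they always converge along a subsequence. Theorem 2 of He et al. (2023) omits both (L) and the terms $2c_m\xi_m$. These terms add $4\sum_mc_m^2$ to the limiting variance, and they need not vanish.

**Example 2:** (Rank-one kernel) Let the errors be normal and the first coordinate of $\mathbf X_1$ be standard normal. Take $K(x,y)=x_1y_1$ and $d_n(x)=\sigma x_1/\sqrt n$. Conditions (C1), (C2) and (C4) hold, with $\lambda_{n1}=c_{n1}=\Delta_n=1$. The limit in Theorem 2(i) is $\xi_1^2-1+2\xi_1$, whose variance is $6$ rather than $2$.

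## 4. Discussion

Inequality (3.1) has a simple interpretation. The coefficient $-tb(t)/2$ is the derivative of $\binom n2E(e^{\mathrm itH_{12}/n}-1)$, which is the exponent of a compound Poisson law. So when the right side of (3.1) is small, the $\binom n2$ summands behave as if they were independent, and Lindeberg's condition decides whether their sum is normal. Poisson-type limits for triangular U-statistics were studied by Jammalamadaka and Janson (1986).

In practice, Example 1 shows that a flat spectrum does not by itself justify normal critical values. The variance of the kernel must not come from pairs so rare that the sample contains few or none of them. On the other hand, (C1) is stronger than necessary: our proofs use only $E|\epsilon_1|^3<\infty$.

## Supplementary Materials

### S1. Reduction to a degenerate U-statistic

Since $T_n$ is invariant under shifting and rescaling the responses, take $\mu=0$ and $\sigma=1$. Let $Z_i=(\mathbf X_i,\epsilon_i)$. If a square-integrable kernel $k$ has mean zero in each argument, then terms indexed by different unordered pairs are orthogonal. Hence

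$$E\Big\{\frac1n\sum_{i\ne j}k(Z_i,Z_j)\Big\}^2\le2Ek^2(Z_1,Z_2).\tag{S.1}$$

Write $Q(u,v)=n^{-1}\sum_{i\ne j}\mathcal K_{ij}u_iv_j$. Then

$$\frac{nT_n}{\sqrt{V_{2n}}}=\frac n{(n-1)\hat\sigma^2}\{Q(Y,Y)-2\bar Y_nQ(Y,1)+\bar Y_n^2Q(1,1)\}.\tag{S.2}$$

Under $H_0$ we have $Y=\epsilon$, and all three forms are $O_p(1)$ by (S.1). Also $\bar Y_n\to0$ and $\hat\sigma^2\to1$ in probability. Therefore

$$\frac{nT_n}{\sqrt{V_{2n}}}=2W_n+o_p(1),\qquad W_n=\frac1n\sum_{i<j}H_{ij},\qquad H_{ij}=\epsilon_i\epsilon_j\mathcal K_{ij}.\tag{S.3}$$

By (2.1), $H_{12}=\sum_m\lambda_{nm}u_{nm}(Z_1)u_{nm}(Z_2)$, where the functions $u_{nm}(x,\epsilon)=\epsilon\,\psi_{nm}(x)$ are orthonormal and have mean zero. In particular, $H$ has operator norm $\lambda_{n1}$.

### S2. Proof of Theorem 1(i)

This is the classical truncation argument. Put $\xi_{nm}=n^{-1/2}\sum_iu_{nm}(Z_i)$. Applying (S.1) to the tail of the expansion of $H$ gives

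$$E\Big[2W_n-\sum_{m\le M}\lambda_{nm}\Big\{\xi_{nm}^2-\frac1n\sum_iu_{nm}^2(Z_i)\Big\}\Big]^2\le2\sum_{m>M}\lambda_{nm}^2.\tag{S.4}$$

Fix $M$. A term with $\lambda_m=0$ has $L^1$ norm at most $2\lambda_{nm}\to0$.

For the terms with $\lambda_m>0$, we may take $\delta\le1$ in (C2). Apply the Cauchy–Schwarz and Jensen inequalities to $\lambda_{nm}\psi_{nm}(x)=E\{\mathcal K(x,\mathbf X_1)\psi_{nm}(\mathbf X_1)\}$. This standard step (compare Liu et al. (2026), (3.25)) gives

$$E|u_{nm}(Z_1)|^{2+\delta}\le\lambda_{nm}^{-2-\delta}\,E|\epsilon_1|^{2+\delta}\,E|\mathcal K_{12}|^{2+\delta}=O(1).$$

By Lyapunov's theorem, these $\xi_{nm}$ converge jointly to independent standard normal variables. By the weak law for uniformly integrable arrays, $n^{-1}\sum_iu_{nm}^2(Z_i)\to1$ in probability. So the finite sum in (S.4) converges in law to $\sum_{m\le M}\lambda_m(\xi_m^2-1)$.

Now let $M\to\infty$. The last sum converges in $L^2$ because $\sum_m\lambda_m^2\le1$, and the upper limit in $n$ of the error in (S.4) tends to zero by (C2). Together with (S.3), this proves (i). ∎

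### S3. Proof of Proposition 1

Delete the summand $H_{12}/n$ from $W$, and write what is left as

$$W_0=R+A(Z_1)+A(Z_2),\qquad R=\frac1n\sum_{3\le i<j}H_{ij},\qquad A(z)=\frac1n\sum_{j\ge3}H(z,Z_j).$$

Orthogonality gives $EA^2(z)\le g(z)/n$ and $E(W-R)^2\le2/n$. Put $B=H_{12}(e^{\mathrm itH_{12}/n}-1)$. Then $B$ is independent of $R$, and

$$|B|\le\frac{|t|H_{12}^2}n,\qquad\frac{\mathrm i(n-1)}2EB=-\frac t2b(t),\qquad H_{12}e^{\mathrm itW}=(H_{12}+B)e^{\mathrm itW_0}.$$

By symmetry, $\varphi'(t)=\frac{\mathrm i(n-1)}2E(H_{12}e^{\mathrm itW})$. Hence

$$\varphi'(t)+\frac t2b(t)\varphi(t)=\frac{\mathrm i(n-1)}2(I_1+I_2+I_3),$$

where

$$I_1=E(H_{12}e^{\mathrm itW_0}),\qquad I_2=E\{B(e^{\mathrm itW_0}-e^{\mathrm itR})\},\qquad I_3=E(B)\,E(e^{\mathrm itR}-e^{\mathrm itW}).$$

For $I_1$, condition on $Z_3,\dots,Z_n$. This fixes $R$ and the function $f=e^{\mathrm itA}-1$, and

$$e^{\mathrm itW_0}=e^{\mathrm itR}\{1+f(Z_1)\}\{1+f(Z_2)\}.$$

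Since $H$ has mean zero in each argument, only $H_{12}f(Z_1)f(Z_2)$ contributes. Its conditional mean has modulus at most $\lambda\|f\|^2\le\lambda t^2\|A\|^2$, with norms taken in $L^2$ of the law of $Z_1$. As $E\|A\|^2\le1/n$, we obtain

$$|I_1|\le\lambda t^2/n.$$

For the other two terms, use $|e^{\mathrm ix}-e^{\mathrm iy}|\le|x-y|$ and $E\{|A(Z_1)|\mid Z_1,Z_2\}\le\{g(Z_1)/n\}^{1/2}$. This gives

$$|I_2|\le\frac{2t^2}nE\{H_{12}^2|A(Z_1)|\}\le\frac{2t^2Eg^{3/2}(Z_1)}{n^{3/2}},\qquad|I_3|\le\frac{t^2}nE|W-R|\le\frac{\sqrt2\,t^2}{n^{3/2}}.$$

Since $Eg^{3/2}(Z_1)\ge\{Eg(Z_1)\}^{3/2}=1$, adding the three bounds proves (3.1). ∎

### S4. Proof of Theorem 1(ii)

Apply Proposition 1 to the kernel in (S.3), and write $\varphi_n$ and $b_n$ for $\varphi$ and $b$. Here $\lambda=\lambda_{n1}$ and $g(x,\epsilon)=\epsilon^2\mathcal G(x,x)$. Since $E\mathcal G(\mathbf X_1,\mathbf X_1)=1$, condition (C3) and the Cauchy–Schwarz inequality give

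$$\lambda_{n1}^4\le\sum_m\lambda_{nm}^4=E\mathcal G^2(\mathbf X_1,\mathbf X_2)\to0,\qquad Eg^{3/2}(Z_1)\le E|\epsilon_1|^3\{E\mathcal G^2(\mathbf X_1,\mathbf X_1)\}^{1/2}=o(\sqrt n).$$

Therefore

$$\varphi_n'(t)+\tfrac t2b_n(t)\varphi_n(t)\to0\quad\text{uniformly on bounded sets.}\tag{S.5}$$

By (S.3), we must show that $W_n\xrightarrow{d}N(0,1/2)$ if and only if (L) holds.

Let $P_n^*$ be the probability measure with density $H_{12}^2$ relative to the law of $(Z_1,Z_2)$. Then $b_n(t)=(1-1/n)E_n^*q(tH_{12}/n)$, and (L) says that $\mathcal K_{12}/n\to0$ in $P_n^*$-probability. Under $P_n^*$, the factor $\epsilon_1\epsilon_2$ has a fixed law with no atom at zero. So (L) is equivalent to

$$H_{12}/n\to0\quad\text{in }P_n^*\text{-probability}.\tag{S.6}$$

*Sufficiency.* Under (S.6), $b_n(t)\to1$ for every $t$, while $|b_n|\le1$. By (S.5) and bounded convergence,

$$e^{t^2/4}\varphi_n(t)-1=\int_0^te^{s^2/4}\{\varphi_n'(s)+\tfrac s2\varphi_n(s)\}\,ds\to0.$$

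Thus $W_n\xrightarrow{d}N(0,1/2)$.

*Necessity.* This step parallels Feller's converse for independent sums (Feller (1971), Section XV.6). Suppose $W_n\xrightarrow{d}N(0,1/2)$. Then $\varphi_n(1)\to e^{-1/4}$. Since $EW_n^2\le1/2$, uniform integrability also gives $\varphi_n'(1)\to-e^{-1/4}/2$. Now (S.5) forces $b_n(1)\to1$. Taking real parts,

$$E_n^*\Big\{1-\frac{\sin(H_{12}/n)}{H_{12}/n}\Big\}\to0.$$

The function $1-\sin(x)/x$ is nonnegative, and it is bounded away from zero on $|x|\ge\eta$ for each $\eta>0$. Hence (S.6) holds. ∎

### S5. Proof of Theorem 2

Keep $\mu=0$ and $\sigma=1$. Regard $\mathcal K$ as an operator on $L^2(P)$, of norm at most one, and put

$$L_n=\sum_i\epsilon_i(\mathcal Kd_n)(\mathbf X_i)=\sum_mc_{nm}\xi_{nm}.$$

Since $\Delta_n=n\sum_m\lambda_{nm}\langle d_n,\psi_{nm}\rangle^2$, we have

$$\sum_{m\ge M}c_{nm}^2\le\lambda_{nM}\Delta_n\le M^{-1/2}\Delta_n.\tag{S.7}$$

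In particular, $n\|\mathcal Kd_n\|^2=EL_n^2=O(1)$. We claim that

$$nT_n/\sqrt{V_{2n}}=2W_n+2L_n+\Delta_n+o_p(1).\tag{S.8}$$

By (C4), $nEd_n^4(\mathbf X_1)\to0$. Choose $\eta_n\in(0,1]$ with $\eta_n\to0$ and $n\eta_n^{-4}Ed_n^4(\mathbf X_1)\to0$, and set $f=d_nI(|d_n|\le\eta_n)$. With probability tending to one, $Y_i=\epsilon_i+f(\mathbf X_i)$ for all $i$, so we may work with these responses. Moreover, $n\|d_n-f\|^2\le n\eta_n^{-2}Ed_n^4(\mathbf X_1)\to0$. It follows that

$$n\|\mathcal Kf\|^2=O(1),\qquad n\langle f,\mathcal Kf\rangle=\Delta_n+o(1),\qquad\sum_i\epsilon_i(\mathcal Kf)(\mathbf X_i)=L_n+o_p(1).$$

Split the kernels of $Q(\epsilon,f)$, $Q(1,f)$ and $Q(f,f)$ into their constant, one-variable and degenerate parts (Hoeffding (1948)). Each kernel has second moment at most $\eta_n^2$, so its degenerate part contributes $o_p(1)$ by (S.1). With $a_n=1-1/n$, this leaves

$$\begin{aligned}
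Q(\epsilon,f)&=a_n\sum_i\epsilon_i(\mathcal Kf)(\mathbf X_i)+o_p(1)=L_n+o_p(1),\\
Q(1,f)&=a_n\sum_i(\mathcal Kf)(\mathbf X_i)+o_p(1)=O_p(1),\\
Q(f,f)&=a_nn\langle f,\mathcal Kf\rangle+2a_n\sum_i\{f(\mathbf X_i)(\mathcal Kf)(\mathbf X_i)-\langle f,\mathcal Kf\rangle\}+o_p(1)=\Delta_n+o_p(1).
\end{aligned}$$

The second line uses that $\mathcal Kf$ has mean zero. In the third, the sum has variance at most $n\eta_n^2\|\mathcal Kf\|^2\to0$. Since $|f|\le\eta_n$, we still have $\bar Y_n\to0$ and $\hat\sigma^2\to1$ in probability. Substitution into (S.2) proves (S.8).

For (i), truncate $L_n$ at the same index $M$ as in (S.4). By (S.7), its tail is uniformly small in $L^2$, and each term with $\lambda_m=0$ tends to zero. The joint convergence of the other $\xi_{nm}$, proved in Section S2, gives the stated limit.

For (ii), (S.7) gives $EL_n^2\le\lambda_{n1}\Delta_n\to0$. The assertion follows from (S.8) and the criterion for $W_n$ proved in Section S4. ∎

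## References

- de Jong, P. (1987). A central limit theorem for generalized quadratic forms. *Probability Theory and Related Fields* 75, 261–277.
- Döbler, C. and G. Peccati (2017). Quantitative de Jong theorems in any dimension. *Electronic Journal of Probability* 22. arXiv:1603.00804.
- Feller, W. (1971). *An Introduction to Probability Theory and Its Applications*, Volume II (2nd ed.). Wiley.
- Götze, F. and A. N. Tikhomirov (1999). Asymptotic distribution of quadratic forms. *The Annals of Probability* 27(2), 1072–1098.
- Gregory, G. G. (1977). Large sample theory for U-statistics and tests of fit. *The Annals of Statistics* 5(1), 110–123.
- Hall, P. (1984). Central limit theorem for integrated square error of multivariate nonparametric density estimators. *Journal of Multivariate Analysis* 14(1), 1–16.
- He, T., P.-S. Zhong, Y. Cui, and V. Mandrekar (2023). Unified tests for nonparametric functions in RKHS with kernel selection and regularization. *Statistica Sinica* 33, 919–944.
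- Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. *The Annals of Mathematical Statistics* 19(3), 293–325.
- Huang, K. H., X. Liu, A. B. Duncan, and A. Gandy (2023). A high-dimensional convergence theorem for U-statistics with applications to kernel-based testing. In *Conference on Learning Theory*. arXiv:2302.05686.
- Jammalamadaka, S. R. and S. Janson (1986). Limit theorems for a triangular scheme of U-statistics with applications to inter-point distances. *The Annals of Probability* 14(4), 1347–1358.
- Liu, C., S.-H. Liu, Q.-M. Shao, H. Shi, and J.-Y. Xu (2026). Berry–Esseen bounds for degenerate U-statistics. arXiv:2612.30656.
- Löwe, M. and S. Terveer (2021). A central limit theorem for incomplete U-statistics over triangular arrays. *Brazilian Journal of Probability and Statistics* 35. Theorem numbering as in arXiv:2003.10115.
- Serfling, R. J. (1980). *Approximation Theorems of Mathematical Statistics*. Wiley.
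- Stein, C. (1972). A bound for the error in the normal approximation to the distribution of a sum of dependent random variables. In *Proceedings of the Sixth Berkeley Symposium on Mathematical Statistics and Probability*, Volume 2, pp. 583–602.
- Tikhomirov, A. N. (1980). On the convergence rate in the central limit theorem for weakly dependent random variables. *Theory of Probability and Its Applications* 25(4), 790–809.
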